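# Randomized Greedy Rankings Are Parallel: Exact Rank Refinement with Applications to Diversity Aware Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many rankings are built one item at a time, by drawing the next item in proportion to a score that decreases as the list grows. Examples include randomized greedy seed selection, diversified re-ranking, $k$-means++ and randomly pivoted Cholesky. We show that these procedures need not be run sequentially. We give a rank refinement algorithm whose unique stable ranking is an exact sample of the sequential procedure. If the scores are supermodular, or are squared distances to a span, the algorithm converges from every initial ranking in $O(\log n\log(n\Delta))$ rounds with high probability. Here $\Delta$ is the ratio between the largest and smallest positive scores. No sparsity or weak interaction is assumed. For influence maximization with concave diversity rewards, every prefix of the stable ranking is a $(1-1/e-\varepsilon)$-approximation. We also show that a dependence on $\log\Delta$ is unavoidable, and that overlapping quotas make the sampling problem P-hard.

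## 1 INTRODUCTION

We consider rankings of $n$ nodes in which the score of a node depends on the set of nodes ranked before it. In influence maximization, this score may be the marginal influence of the node, a measure of how different it is from the earlier seeds, or a mixture of the two. A greedy algorithm fills the positions one by one. *Rank refinement*, introduced by Yadav and Rajkumar [28] as an abstraction of IMRank [12], instead rescores all nodes at once, sorts them and repeats. The hope is that a few such rounds can replace $n$ greedy steps. Both the rate of convergence and the quality of the stable rankings are left open in [28].

Two obstacles stand in the way. Stable rankings can be far worse than the greedy ranking (Proposition 3.4), and computing the deterministic greedy ranking is P-hard (Section 7). We therefore ask: *if the greedy choice is slightly randomized, can a few rounds of refinement reproduce its entire ranking exactly?*

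We show that they can, for two broad classes of scores. We change the refinement scheme in two ways. The scores are perturbed by noise that is drawn once, and each node bids for the highest position it can win. The analysis rests on one observation. An error spreads along a chain of nodes that lower each other's scores, but the greedy process destroys such chains at a rate given by the weight of the chains that are one link longer. Long chains are therefore rare by the time they could matter.

### 1.1 Summary of Contributions

1. We give an algorithm, RR-Bid, whose unique stable ranking has exactly the law of the randomized greedy ranking (Theorem 4.2).
2. We prove that it converges in polylogarithmically many rounds for supermodular and for determinantal scores of polynomial range (Theorem 4.3). This is our main result.
3. We obtain a diversity aware seed ranking with the greedy guarantee for all budgets at once (Theorem 6.1).
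4. We prove two lower bounds that apply to all parallel algorithms (Theorems 7.1 and 7.2).

## 2 RELATED WORK

Influence maximization and its greedy algorithm were analyzed in [18]. Nearly linear sequential time is now known for every budget [26, 29]. Concave welfare objectives for fairness across communities are studied in [25]. Three lines of work address the sequential nature of greedy selection.

The first replaces greedy by a different algorithm with a similar guarantee. This has been done for coverage, including all prefixes of one ordering [9], for submodular maximization [7], and for $k$-means++ [5, 6]. Thus the ratio $1-1/e-\varepsilon$ in polylogarithmically many rounds is not itself new. We reproduce the law of the sequential algorithm, so every property of that law carries over, even when the scores come from no objective function.

The second simulates a sequential sampler exactly in batches, as in [22] for $k$-means++ and [14] for randomly pivoted Cholesky. The candidates inside a batch are still resolved one after another.

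The third concerns parallel sampling in general. With an oracle for conditional marginals, $\tilde O(\sqrt n)$ rounds suffice [1] and $\tilde\Omega(n^{1/3})$ can be necessary [3]. Polylogarithmic-time approximate samplers are known for determinantal point processes [2, 4]. Fixing the noise and iterating to a fixed point is an established idea [21, 27]. Liu and Yin [21] prove fast convergence for single-site dynamics when an influence matrix has bounded norm. We assume no such bound.

The work closest to ours is that of Blelloch, Fineman and Shun [8], who show that the random greedy maximal independent set of a graph is found in $O(\log^2 n)$ parallel rounds. Fischer and Noever [15] sharpen this to a tight $O(\log n)$. That problem is the special case of Boolean scores with symmetric pairwise conflicts. We borrow from [8] the division of the process into geometrically growing windows. Their degree reduction argument is replaced here by a hierarchy of differential inequalities, which handles real-valued and asymmetric interactions among many nodes.

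## 3 PRELIMINARIES

Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and write $E+j$ for $E\cup\{j\}$. Following [28], we call $f:2^{[n]}\to\mathbb R_+$ *monotonic* if $f(E)\ge f(E')$ whenever $E\subseteq E'$. Throughout, $F=\{f_1,\dots,f_n\}$ is a family of monotonic functions with $f_i(E)=0$ for $i\in E$. Put

$$d_i(j\mid E)=f_i(E)-f_i(E+j),\qquad Z(E)=\sum_i f_i(E),\qquad f_{\max}=\max_i f_i(\emptyset)>0 .$$

We call $d_i(j\mid E)$ a *drop*.

**Definition 3.1.** The *randomized greedy ranking* of $F$ is generated as follows. Start with $E=\emptyset$. While $Z(E)>0$, append node $i$ with probability $f_i(E)/Z(E)$ and add it to $E$.

**Definition 3.2.** For $\kappa\ge1$, the family $F$ is *$\kappa$-supermodular* if $d_i(j\mid E')\le\kappa\,d_i(j\mid E)$ for all $i,j$ and all $E\subseteq E'$. For $\kappa=1$ we say *supermodular*, and use the same word for a single function.

Objectives with supermodular marginal gains are called second-order supermodular in [19].

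**Definition 3.3.** For $\kappa\ge1$, the family $F$ is *$\kappa$-determinantal* if there are vectors $x_1,\dots,x_n$ with $f_i(E)=\rho_i(E)^\kappa$, where $\rho_i(E)$ is the squared Euclidean distance from $x_i$ to $\mathrm{span}\{x_j:j\in E\}$.

A *coverage function* has the form $I(S)=\sum_{v\in U}\Pr[S\cap R_v\ne\emptyset]$, where $U$ is finite and each $R_v$ is a random subset of $[n]$. Under the independent cascade and linear threshold models, the expected number of influenced members of a community $U$ has this form. There $R_v$ is the set of nodes that reach $v$ along live edges [18]. Taking $R_v=\{v\}$ gives the seed count $|S\cap U|$. We write $I(i\mid E)=I(E+i)-I(E)$.

A *round* is one batch of score evaluations, none of which depends on another's answer.

### 3.1 The RR-Generic Algorithm

The RR-Generic algorithm of [28] gives node $i$ the score $f_i(B)$, where $B$ is the set of nodes currently before $i$. It sorts by these scores and repeats until the ranking is stable. Even exact marginal influences and a natural starting point do not make the result good.

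**Proposition 3.4.** *For every $k$ there is an independent cascade instance on $2k^2+2k$ nodes in which the ranking by individual influence is stable for $f_i(E)=I(i\mid E)$, and its top $k$ nodes achieve at most a $3/(k+1)$ fraction of the optimum.*

*Proof.* All edges have probability one. Each of $k$ hubs points to its own $k$ leaves. For each leaf there is a decoy, which points to that leaf and to a common core of $k$ nodes. Decoys have influence $k+2$ and hubs have influence $k+1$. So the ranking lists the decoys, then the hubs, then the rest. Break ties in this order.

The marginal influences are $k+2,2,\dots,2,1,\dots,1,0,\dots,0$, so the ranking is stable. Its top $k$ nodes influence $3k$ nodes, while the hubs influence $k(k+1)$. □

The hubs are never evaluated near the top of the list, where they would win. Our algorithm removes this defect.

## 4 RANK REFINEMENT BY BIDDING

We first draw the noise, using Poisson thinning [20]. Independently for each node $i$, take a Poisson point process of unit intensity on $(0,\infty)\times(0,f_{\max}]$. A point $(t,u)$ is a *ticket* of $i$, with *time* $t$ and *mark* $u$. It is *valid for $E$* if $u\le f_i(E)$. Almost surely all times are distinct, and each bounded interval contains finitely many of them. Define

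$$h_i(E)=1\big/\min\{t:(t,u)\text{ is a ticket of }i\text{ valid for }E\},$$

with $\min\emptyset=\infty$ and $1/\infty=0$. Each $h_i$ is monotonic. For fixed $E$, the value $h_i(E)$ is distributed as $f_i(E)$ divided by a standard exponential variable.

> **Algorithm 1: RR-Bid**
>
> **Input:** $F$ and any initial scores $\mathbf s\in[0,\infty)^n$
>
> Draw the tickets once.
>
> **repeat**
> 1. Sort the nodes as $j_1,\dots,j_n$ by nonincreasing score. Let $E_p=\{j_1,\dots,j_p\}$ and $s_{j_{n+1}}=0$.
> 2. For every $i$ in parallel, find the least $p\ge0$ with $h_i(E_p)\ge s_{j_{p+1}}$. The new score of $i$ is $h_i(E_p)$.
>
> **until** the scores do not change
>
> **Output:** the nodes of positive score, in decreasing order of score

For the analysis we use the *times* $y_i=1/s_i\in(0,\infty]$. Let $A_t(y)=\{j:y_j<t\}$. Let $y\wedge a$ be the vector with entries $\min(y_j,a)$.

**Lemma 4.1.** *One round of RR-Bid maps $y$ to $\Phi(y)$, where*

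$$\Phi_i(y)=\min\{t:(t,u)\text{ is a ticket of }i\text{ valid for }A_t(y)\}.$$

*The map $\Phi$ reverses the coordinatewise order. Moreover, $\Phi(y)\wedge a$ depends only on $y\wedge a$ and on the tickets with time less than $a$.*

*Proof.* Let $p$ be the index chosen for $i$, and let $t=1/h_i(E_p)$. Then $t\le y_{j_{p+1}}$. If $p\ge1$, minimality gives $y_{j_p}<1/h_i(E_{p-1})\le t$. Hence $A_t(y)=E_p$ when $t$ is finite, and so $\Phi_i(y)\le t$.

Conversely, suppose a ticket of $i$ at time $t'$ is valid for $A_{t'}(y)=E_q$. Then $1/h_i(E_q)\le t'\le y_{j_{q+1}}$. Thus $p\le q$ and $t\le1/h_i(E_q)\le t'$. The other two claims follow from the formula and the monotonicity of $f_i$. □

Now scan all tickets in order of time. Whenever a ticket is valid for the set of nodes selected so far, select its owner. Let $z_1,\dots,z_m$ be the resulting list. Let $\tau_i$ be the time at which $i$ is selected, with $\tau_i=\infty$ if it never is, and put $S_t=A_t(\tau)$.

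**Theorem 4.2.** *For every monotonic family and every initial vector, RR-Bid reaches $\tau$ within $2n+1$ rounds, and $\tau$ is its only fixed point. The output $z_1,\dots,z_m$ has exactly the law of the randomized greedy ranking.*

*Proof.* By thinning, $S_t$ is a continuous-time Markov chain that moves from $E$ to $E+i$ at rate $f_i(E)$. Its jump chain is the process of Definition 3.1. By construction, $\Phi(\tau)=\tau$.

Let $t_p=\tau_{z_p}$, with $t_0=0$ and $t_{m+1}=\infty$. Call $y$ *$p$-good* if it agrees with $\tau$ on $z_1,\dots,z_p$ and all its other entries exceed $t_p$. Every vector is $0$-good.

If $y$ is $p$-good, then $A_t(y)=S_t$ for $t\le t_p$, and $A_t(y)\supseteq S_t$ for $t\le t_{p+1}$. So $\Phi(y)$ is $p$-good and its other entries are at least $t_{p+1}$. If $p=m$, this says that $\Phi(y)=\tau$. If $p<m$, it gives $A_t(\Phi(y))=S_t$ for all $t\le t_{p+1}$, so $\Phi^2(y)$ is $(p+1)$-good. □

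Our main result is that far fewer rounds are needed.

**Theorem 4.3.** *Let $F$ be $\kappa$-supermodular or $\kappa$-determinantal, and let $\Delta\ge1$ and $0<\delta\le1/2$. Let $p$ be the first index for which $\max_i f_i(\{z_1,\dots,z_p\})<f_{\max}/\Delta$. With probability at least $1-\delta$, the following holds for all initial vectors simultaneously. After*

$$O\!\left(\kappa\,\log\frac n\delta\,\log\frac{n\Delta}\delta\right)$$

*rounds, and in all later rounds, the ranking of RR-Bid begins with $z_1,\dots,z_p$. If every positive value of every $f_i$ is at least $f_{\max}/\Delta$, then RR-Bid has stopped by that time.*

The proof is given in Section 5.

### 4.1 Examples of Score Functions

**Lemma 4.4.** *For every $R\subseteq[n]$, the function $\mathbf 1[E\cap R=\emptyset]$ is monotonic and supermodular. Monotonic supermodular functions are closed under nonnegative mixtures, products, and composition with nonnegative nondecreasing convex functions.*

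*Proof.* The drop of the indicator is $\mathbf 1[j\in R]\,\mathbf 1[E\cap R=\emptyset]$, which is nonincreasing in $E$. Mixtures are immediate.

The drop of $fg$ is $f(E)\,d_g(j\mid E)+g(E+j)\,d_f(j\mid E)$. Each factor is nonnegative and nonincreasing in $E$.

The drop of $\psi\circ f$, when nonzero, is $d_f(j\mid E)$ times the slope of the chord of $\psi$ between $f(E+j)$ and $f(E)$. Both endpoints decrease as $E$ grows, so by convexity the slope does too. □

In particular, we can enforce $f_i(E)=0$ for $i\in E$ by multiplying by $\mathbf 1[i\notin E]$. Theorem 4.3 therefore covers the following scores with $\kappa=1$.

- **Marginal influence.** We have $I(i\mid E)=\sum_v\Pr[i\in R_v,\ E\cap R_v=\emptyset]$.
- **Influence resistance** [28]. If $P_{ji}$ is the probability that $j$ influences $i$, this score is $r_i(E)=\prod_{j\in E}(1-P_{ji})$. It equals $\Pr[E\cap R=\emptyset]$ when $R$ contains each $j$ independently with probability $P_{ji}$. A symmetric $0/1$ matrix $P$ gives the random greedy maximal independent set.
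- **Distance to the selected set.** For dissimilarities $D_{ij}\ge0$ and a first center $c$,
$$\min_{j\in E+c}D_{ij}=\int_0^{D_{ic}}\mathbf 1\big[E\cap\{j:D_{ij}\le x\}=\emptyset\big]\,dx.$$
Squared distances give $k$-means++ [5]. Exponentiating and multiplying by a relevance weight gives the softmax form of maximal marginal relevance [10].
- **Combinations.** Sums, products and powers $\beta\ge1$ of the above are also supermodular.
- **Distance to the selected span.** The $1$-determinantal case is adaptive sampling [13], also known as randomly pivoted Cholesky [11].

## 5 ANALYSIS OF THE RATE OF CONVERGENCE

We first measure how strongly errors can spread once a set $E$ has been selected. For $w\in\mathbb R_+^n$ define

$$(T_Ew)_j=\max_{E'\supseteq E}\sum_i w_i\,d_i(j\mid E'),\qquad N_\ell(E)=\sum_i (T_E^\ell\mathbf 1)_i\,f_i(E).$$

The map $T_E$ is positively homogeneous, nondecreasing in $w$ and nonincreasing in $E$. One may think of $N_\ell(E)$ as the total weight of the chains with $\ell$ links.

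Call $y$ *correct before $a$* if $y\wedge a=\tau\wedge a$. By Lemma 4.1, $\Phi$ preserves this property.

**Lemma 5.1.** *Let $F$ be any monotonic family, and fix $0\le a<b$ and $\ell\ge0$. Outside an event of probability at most*

$$\frac{(b-a)^{\ell+1}}{(\ell+1)!}\;\mathbb E\,N_\ell(S_a),$$

*the vector $\Phi^{\ell+2}(y)$ is correct before $b$ for every $y$ that is correct before $a$.*

*Proof.* Let $y^0$ agree with $\tau$ on $S_a$ and be $\infty$ elsewhere. Put $y^r=\Phi^r(y^0)$. All these vectors are correct before $a$.

We first reduce to this single sequence. If $y$ is correct before $a$, then $y\le y^0$ and $\Phi(y)\le y^0$. Apply $\Phi^{\ell+2}$ to the first inequality and $\Phi^{\ell+1}$ to the second. One of these maps preserves order and the other reverses it. Hence $\Phi^{\ell+2}(y)$ lies coordinatewise between $y^{\ell+1}$ and $y^{\ell+2}$. It therefore suffices that $y^{\ell+1}$, and with it $y^{\ell+2}$, is correct before $b$.

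Condition on the tickets with time less than $a$. This fixes $E=S_a$. For $t\ge a$, let $\xi^r_i(t)$ be the conditional probability that $\min(y^r_i,t)\ne\min(\tau_i,t)$.

Suppose that $\min(y^{r+1}_i,t)\ne\min(\tau_i,t)$. The smaller of $y_i^{r+1}$ and $\tau_i$ is then the time $v\in[a,t)$ of a ticket of $i$ that is valid for exactly one of $A_v(y^r)$ and $S_v$. Its mark lies between $f_i(A_v(y^r))$ and $f_i(S_v)$. By Lemma 4.1 and induction on $r$, both numbers are determined by the tickets with time less than $v$. The compensation formula for Poisson processes gives the expected number of such tickets, so

$$\xi^{r+1}_i(t)\le\int_a^t\mathbb E\,\big|f_i(A_v(y^r))-f_i(S_v)\big|\,dv. \tag{1}$$

For $r=0$ we have $A_v(y^0)=E\subseteq S_v$. Hence $\xi^1_i(t)\le(t-a)f_i(E)$.

For $r\ge1$, both sets in (1) contain $E$. Passing from one to the other one node at a time shows that, for every $w\ge0$,

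$$\sum_i w_i\big|f_i(A_v(y^r))-f_i(S_v)\big|\le\sum_{j\in A_v(y^r)\triangle S_v}(T_Ew)_j .$$

Node $j$ lies in this symmetric difference with probability at most $\xi^r_j(v)$. Therefore

$$\langle w,\xi^{r+1}(t)\rangle\le\int_a^t\langle T_Ew,\xi^r(v)\rangle\,dv .$$

Starting with $w=\mathbf 1$ and iterating $\ell$ times gives

$$\sum_i\xi^{\ell+1}_i(b)\le \frac{(b-a)^{\ell+1}}{(\ell+1)!}\,N_\ell(E).$$

Take a union bound over $i$ and remove the conditioning. □

The quantity $N_\ell(\emptyset)$ can be very large. We now show that the greedy process itself drives it down.

**Lemma 5.2.** *Let $F$ be $\kappa$-supermodular or $\kappa$-determinantal. There are set functions $M_0=Z,M_1,M_2,\ldots\ge0$ such that, for all $\ell$ and $E$, we have $N_\ell(E)\le nM_\ell(E)$ and*

$$\sum_j f_j(E)\big(M_\ell(E)-M_\ell(E+j)\big)\ \ge\ \frac{M_{\ell+1}(E)}{\kappa}. \tag{2}$$

*Proof. Supermodular scores.* Take $M_\ell=N_\ell$, and let $w=T_E^\ell\mathbf 1$. Since $T_{E+j}^\ell\mathbf 1\le w$,

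$$N_\ell(E)-N_\ell(E+j)\ \ge\ \sum_i w_i\,d_i(j\mid E)\ \ge\ (T_Ew)_j/\kappa .$$

Multiplying by $f_j(E)$ and summing over $j$ gives (2).

*Determinantal scores.* Let $Q_E$ be the orthogonal projection onto the orthogonal complement of $\mathrm{span}\{x_j:j\in E\}$. When $\rho_j(E)>0$, let $q_j(E)$ be the unit vector in the direction of $Q_Ex_j$. Summing over these $j$, define

$$C(E)=\sum_j f_j(E)\,q_j(E)q_j(E)^{\mathsf T}=\sum_j\rho_j(E)^{\kappa-1}\,Q_Ex_jx_j^{\mathsf T}Q_E .$$

Take $M_\ell(E)=\kappa^\ell\operatorname{tr}C(E)^{\ell+1}$, so that $M_0=Z$. For $E'\supseteq E$, the second expression for $C$ gives

$$0\preceq C(E')\preceq Q_{E'}C(E)Q_{E'}. \tag{3}$$

We first bound $N_\ell$. If $\rho_j(E')=0$, adding $j$ to $E'$ changes no score. Otherwise let $q=q_j(E')$. Adding $j$ lowers $\rho_i$ by $\langle q,x_i\rangle^2$. By convexity of $x\mapsto x^\kappa$ and (3),

$$\sum_i d_i(j\mid E')\le\kappa\,q^{\mathsf T}C(E')q\le\kappa\|C(E)\|.$$

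Since $C(E)$ has rank at most $n$, it follows that

$$N_\ell(E)\le\kappa^\ell\|C(E)\|^\ell\operatorname{tr}C(E)\le nM_\ell(E). \tag{4}$$

For (2), write $C=C(E)$, $q_j=q_j(E)$ and $Q=\mathrm{Id}-q_jq_j^{\mathsf T}$. By (3), $C(E+j)\preceq QCQ$. Hence

$$\operatorname{tr}C(E+j)^{\ell+1}\le\operatorname{tr}(QCQ)^{\ell+1}\le\operatorname{tr}(QC^{\ell+1}Q)=\operatorname{tr}C^{\ell+1}-q_j^{\mathsf T}C^{\ell+1}q_j .$$

The middle step sums Jensen's inequality $(e^{\mathsf T}Ce)^{\ell+1}\le e^{\mathsf T}C^{\ell+1}e$ over an orthonormal eigenbasis of $QCQ$ on the range of $Q$. The left side of (2) is therefore at least

$$\kappa^\ell\sum_j f_j(E)\,q_j^{\mathsf T}C^{\ell+1}q_j=\kappa^\ell\operatorname{tr}C^{\ell+2}=M_{\ell+1}(E)/\kappa.\qquad\square$$

For $\kappa=1$ and $\ell=0$, the determinantal case is the trace of the expected residual identity in [11].

**Lemma 5.3.** *Under the same hypothesis, for all $a>0$ and $\ell\ge0$,*

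$$\mathbb E\,N_\ell(S_a)\le n^2\kappa^\ell\,\frac{(\ell+1)!}{a^{\ell+1}} .$$

*Proof.* Let $m_\ell(t)=\mathbb E\,M_\ell(S_t)\ge0$. The forward equation of the finite Markov chain $S_t$, together with (2), gives $m_\ell'\le-m_{\ell+1}/\kappa$. So each $m_\ell$ is nonincreasing, and $m_\ell(t)\ge\kappa^{-1}\int_t^a m_{\ell+1}$ for $t\le a$. Also $\int_0^a m_0=\mathbb E|S_a|\le n$. Substituting repeatedly,

$$n\ \ge\ \kappa^{-\ell}\int_{0<v_0<\dots<v_\ell<a}m_\ell(v_\ell)\,dv_0\cdots dv_\ell\ \ge\ \kappa^{-\ell}\,\frac{a^{\ell+1}}{(\ell+1)!}\,m_\ell(a).$$

The claim follows from $N_\ell\le nM_\ell$. □

The factorials in Lemmas 5.1 and 5.3 cancel, and this yields the theorem.

*Proof of Theorem 4.3.* Put

$$a_0=\frac{\delta}{3nf_{\max}},\qquad a_r=a_0\Big(1+\frac1{2\kappa}\Big)^r,\qquad H=\frac{\Delta}{f_{\max}}\ln\frac{3n}\delta .$$

Let $J$ be the least index with $a_J\ge H$, so $J=O(\kappa\log(n\Delta/\delta))$. If $J>n$, Theorem 4.2 already gives the result. Assume $J\le n$, and let $\ell=\lceil\log_2(3n^3/\delta)\rceil$. Each of the following events fails with probability at most $\delta/3$.

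1. No ticket has time less than $a_0$. Indeed, the expected number of such tickets is $\delta/3$.
2. Every node has a ticket with time less than $H$ and mark at most $f_{\max}/\Delta$. For one node, this fails with probability $\delta/(3n)$.
3. The conclusion of Lemma 5.1 holds in all $J$ windows $[a_r,a_{r+1})$. By Lemma 5.3, it fails in one window with probability at most $n^2\kappa^\ell(2\kappa)^{-\ell-1}\le n^22^{-\ell}$.

Suppose all three hold. By event 1, every initial vector is correct before $a_0$ after one round. By event 3, it is correct before $H$ after $J(\ell+2)$ further rounds, and it stays so.

By event 2, $1/h_i(E)<H$ whenever $f_i(E)\ge f_{\max}/\Delta$. A ticket that is valid for $E$ is valid for every subset of $E$. Hence, when the scan has selected the set $E$, its next selection occurs at time $\min_i 1/h_i(E)$. So $z_1,\dots,z_p$ are all selected before $H$, which proves the first claim.

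Under the additional hypothesis, every value $1/h_i(E)$ is either less than $H$ or infinite. Every entry of $\tau$, and of any image of $\Phi$, is such a value. So an iterate that is correct before $H$ equals $\tau$. □

When the vectors are isotropic, a single window suffices.

**Corollary 5.4.** *Let $F$ be $1$-determinantal, with $\sum_i x_ix_i^{\mathsf T}$ equal to the identity on $\mathbb R^k$. Then RR-Bid stops within $O(\log(k/\delta))$ rounds with probability at least $1-\delta$.*

*Proof.* Here $C(E)=Q_E$, so (4) gives $N_\ell(\emptyset)\le k$. Also $Z(S_t)=k-|S_t|$. The last selection time is thus distributed as the maximum of $k$ standard exponentials. It is less than $b=\ln(2k/\delta)$ with probability at least $1-\delta/2$.

Apply Lemma 5.1 with $a=0$ and $\ell=\lceil e^2b\rceil$. Its failure probability is at most $ke^{-\ell}\le\delta/2$. The resulting vector is $k$-good in the sense of Theorem 4.2, so one more round gives $\tau$. □

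In this case the selected set is an exact sample of the projection determinantal point process with kernel $(\langle x_i,x_j\rangle)_{i,j}$ [16]. Uniform spanning trees are one example.

## 6 DIVERSITY AWARE INFLUENCE MAXIMIZATION

Consider an objective

$$W(S)=\sum_c\varphi_c(I_c(S)).$$

Each $I_c$ is a coverage function. Each $\varphi_c$ is continuously differentiable on $[0,\infty)$ with $\varphi_c(0)=0$, and $\varphi_c'$ is nonnegative, nonincreasing and convex. Examples are $x$, $\log(1+x)$ and $\sqrt{1+x}-1$. Thus $W$ can combine total influence with concave rewards for the influence, or the number of seeds, in each of many overlapping communities. The function $W$ is nondecreasing and submodular.

Let $\mathrm{OPT}_k=\max_{|S|\le k}W(S)$, and assume $\mu=\mathrm{OPT}_1>0$.

### 6.1 The Algorithm

When the communities are unknown, [28] promotes diversity through the resistance $r_i$. We allow such a bonus, with any weight $\alpha\in[0,\mu]$. For $0<\varepsilon<1$, run RR-Bid with the scores

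$$f_i(E)=\mathbf 1[i\notin E]\,\Big(W(i\mid E)+\alpha\,r_i(E)+\frac\mu n\Big)^{\beta},\qquad\beta=\Big\lceil\frac{3\ln n}\varepsilon\Big\rceil. \tag{5}$$

**Theorem 6.1.** *With probability at least $1-2/n$, RR-Bid with the scores (5) stops within $O(\varepsilon^{-1}\log^3n)$ rounds from every initial vector, and its output satisfies*

$$W(\{z_1,\dots,z_k\})\ \ge\ (1-1/e-2\varepsilon)\,\mathrm{OPT}_k-\alpha k\qquad\text{for all }k\in[n].$$

*Proof.* The marginal gain of one term $\varphi\circ I$ is

$$I(i\mid E)\int_0^1\varphi'\big((1-x)I(E)+xI(E+i)\big)\,dx .$$

Both $|U|-I(E)$ and $|U|-I(E+i)$ are nonnegative mixtures of indicators $\mathbf 1[E\cap R=\emptyset]$. The function $\psi(s)=\varphi'(|U|-s)$ is nonnegative, nondecreasing and convex on $[0,|U|]$. By Lemma 4.4, the marginal gain is monotonic and supermodular, and so are the scores (5). Their positive values lie within a factor $\Delta=(2n+1)^\beta$ of each other. Theorem 4.3 with $\kappa=1$ and $\delta=1/n$ gives the number of rounds.

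By Theorem 4.2, we may analyze the sequential process instead of RR-Bid. Call the expression in parentheses in (5) the *merit* of $i$. In one step, a node with less than $1-\varepsilon$ times the largest remaining merit is chosen with probability at most $n(1-\varepsilon)^\beta\le n^{-2}$. So with probability at least $1-1/n$, every step satisfies

$$W(z_{p+1}\mid E)\ge(1-\varepsilon)\max_iW(i\mid E)-\alpha-\varepsilon\mu/n,\qquad E=\{z_1,\dots,z_p\}.$$

We finish with the argument of [24]. Let $g_p=\mathrm{OPT}_k-W(\{z_1,\dots,z_p\})$. Submodularity gives $\max_iW(i\mid E)\ge g_p/k$, so

$$g_{p+1}\le\Big(1-\frac{1-\varepsilon}k\Big)g_p+\alpha+\frac{\varepsilon\mu}n .$$

Hence $g_k\le e^{-(1-\varepsilon)}\mathrm{OPT}_k+\alpha k+\varepsilon\mu$. Finally, $e^{-(1-\varepsilon)}\le1/e+\varepsilon$ and $\mu\le\mathrm{OPT}_k$. □

### 6.2 Computational Complexity

Suppose all positive scores are at least $f_{\max}/\Delta$. A ticket matters only if its mark is smaller than all earlier marks of the same node. The number of these record marks above $f_{\max}/\Delta$ is Poisson with mean $\ln\Delta$, and only the first record below that level is needed. By Lemma 4.1, a round therefore uses at most $n(1+\ln\Delta)$ score evaluations in expectation. All of them are at prefixes of the current ranking.

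In applications, influence is estimated from sampled sets $R_v$. The estimate is again a coverage function, so Theorem 6.1 applies to it. For plain influence, a round is simple to implement. Compute $\min_{j\in R}y_j$ for every sample $R$. The gain of $i$ at time $t$ is proportional to the number of samples containing $i$ whose minimum is at least $t$. With sorting and binary search, a round has polylogarithmic depth and work nearly linear in the total size of the samples and the number of tickets. Here arithmetic on reals has unit cost.

## 7 LOWER BOUNDS

We use Miyano's theorem [23] that finding the lexicographically first maximal independent set is P-complete on graphs of maximum degree three. It shows at once that randomizing the greedy choice is essential. With a $0/1$ adjacency matrix $P$ and the scores $(2-i/n)\,r_i(E)$, deterministic greedy computes that set.

Monotonicity alone is also insufficient. For a matroid, let $f_i(E)$ indicate that $i\notin E$ and $E+i$ is independent. The randomized greedy ranking is then a basis, and finding a basis can require $\tilde\Omega(n^{1/3})$ rounds of polynomially many independence queries [17].

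We next show that, for supermodular scores, Theorem 4.3 is optimal among all algorithms up to a factor $O(\log^2n)$.

**Theorem 7.1.** *Fix an integer $c\ge1$. Let $n$ be large, $1\le k\le n/4$ and $\Delta=(2n^3)^k$. Consider an algorithm that makes at most $n^c$ evaluations per round. Suppose it samples the randomized greedy ranking within total variation distance $1/3$ for every supermodular family whose positive values lie within a factor $\Delta$. Then it needs more than $k/(c+3)-1$ rounds.*

*Proof.* Let $\pi_1,\dots,\pi_k$ be a uniformly random sequence of distinct nodes. Put $B=n^3$ and $\gamma=1/(2B)$. For $i\notin E$ and $|E|=p<k$, let

$$f_i(E)=\begin{cases}B\gamma^p&\text{if }E=\{\pi_1,\dots,\pi_p\}\text{ and }i=\pi_{p+1},\\ \gamma^p&\text{otherwise.}\end{cases}$$

All other values are zero. For $i,j\notin E$ and $|E|=p<k$, the drop $d_i(j\mid E)$ is at least $\gamma^p-B\gamma^{p+1}=\gamma^p/2$. At every strict superset of $E$ it is at most $B\gamma^{p+1}=\gamma^p/2$. In the remaining cases it vanishes at $E$ and at all supersets. So the family is monotonic and supermodular, and its range is at most $\Delta$. Its randomized greedy ranking equals $\pi$ with probability at least $1-1/n$.

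Let $b=c+3$, and suppose the algorithm uses $R$ rounds with $(R+1)b\le k$. Consider a modified run in which round $r+1$ is answered as if the factor $B$ applied only for $p<(r+1)b$. The queries of that round depend only on the algorithm's coins and on $\pi_1,\dots,\pi_{rb}$.

A query is answered wrongly only if $E=\{\pi_1,\dots,\pi_p\}$ for some $(r+1)b\le p<k$. This has probability at most $\binom{n-rb}{p-rb}^{-1}=O(n^{-b})$. By a union bound, the modified and true runs agree with probability $1-o(1)$.

The modified output depends only on the coins and on $\pi_1,\dots,\pi_{Rb}$, so it equals $\pi$ with probability $o(1)$. But the true output must equal $\pi$ with probability at least $2/3-1/n$, a contradiction. □

Finally, Theorem 6.1 does not extend to all submodular objectives unless $\mathrm P\subseteq\mathrm{RNC}$. It fails as soon as the smooth diversity rewards are replaced by quotas.

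**Theorem 7.2.** *Let $W(S)=\sum_G\min(|S\cap G|,q_G)$, where the groups $G$ and quotas $q_G$ are listed explicitly and each node lies in four groups. Use the scores (5) with $\alpha=0$ and $\varepsilon=1/5$. If the randomized greedy ranking can be sampled within total variation distance $1/3$ in polylogarithmic depth and polynomial work, then $\mathrm P\subseteq\mathrm{RNC}$.*

*Proof.* Take a graph of maximum degree three on $[L]$. Let $K=4L^2$ and $b_v=vK$. Give each vertex $v$ a block $V_v$ of $(L+1)K$ nodes. For each edge $uv$, create the group $V_u\cup V_v$ with quota $b_u+b_v+1$. For each $v$, create $4-\deg v$ copies of the group $V_v$ with quota $b_v+1$. The gain of an unselected node is the number of its groups that are below quota.

While some node has gain four, a node of smaller gain is chosen with probability at most $n(4/5)^\beta\le n^{-2}$ per step. So, up to total variation distance $1/n$, the initial run of gains equal to four arises as follows. Give the nodes independent uniform times in $[0,1]$, scan them in order, and keep a node if all four of its groups are below quota.

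No block $V_u$ ever has more than $b_u+1$ nodes kept. Hence the first $b_v$ nodes of $V_v$ are always kept. Call the next node of $V_v$ *critical*. It is kept exactly when no neighbor of $v$ has already had its critical node kept. In either case, no later node of $V_v$ is kept.

By Hoeffding's inequality, the time of the critical node of $V_v$ lies in

$$\Big(\frac{v-1/2}{L+1},\ \frac{v+1/2}{L+1}\Big]$$

except with probability $2e^{-K/(2(L+1))}\le2e^{-L}$. With probability $1-o(1)$, the critical nodes thus arrive in the order $1,\dots,L$. The vertices whose critical nodes are kept then form the lexicographically first maximal independent set. This set can be read off the ranking and verified in NC, and the theorem follows from [23]. □

## 8 CONCLUSION

We showed that rank refinement, with fixed noise and a bidding rule, computes the randomized greedy ranking exactly. For supermodular and determinantal scores of polynomial range it needs only polylogarithmically many rounds. This gives a refinement scheme for diversity aware seed selection with both a convergence rate and a quality guarantee.

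Our results concern RR-Bid and do not give a rate for the unmodified RR-Generic algorithm. They also do not cover the last-to-first estimate of influence used in [12, 28], which depends on the whole ranking rather than on the set of earlier nodes. For graphs, our bound is a logarithmic factor above the tight bound of [15]. We leave open whether $O(\log(n\Delta))$ rounds suffice for all supermodular scores.
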